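# Optimal Classification of Gaussian Functional Data by the Hilbert–Schmidt Geometry of the Second Moment Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how well two groups of centred Gaussian functions can be classified when the difference of their second moments has to be learned. Each function is recorded through $d$ coordinates, there are $n$ training functions per group, and $m$ new functions from one group are classified jointly. The standardized discrepancy lies in a given compact set, on which no structure is imposed.

Suppose that the pooled second moment is known, that the discrepancy tends to zero in operator norm, and that $m+\log d=o(n)$. We show that the minimax misclassification probability is $\Phi(-\sqrt{m\rho(n)/2})$, up to factors $1+o(1)$ in its logarithm and in $n$. Here $\rho$ depends on the set only through Hilbert–Schmidt inner products. The optimum is attained by thresholding one linear functional of the empirical second moment of the new functions. The same error is attainable from functions scaled to norm one, if the discrepancies have trace zero and $m$ is bounded. If the pooled second moment is unknown but bounded, the formula holds up to universal constants, provided that the discrepancy has operator norm at most $1/4$, $m\le n$ and $n\gtrsim\log d$.

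The main tool is a comparison of the information in the Wishart and Wigner models. It holds for every prior with operator norm at most $1/2$, whatever the rank.

**Keywords**: Functional data analysis, Hilbert–Schmidt norm, Minimax classification, Perfect classification, Second moment structure, Wishart and Wigner models.

## 1 Introduction

Many functional signals, such as recordings of brain activity, have mean zero in every state of interest, so the states must be recognized from the way the curves fluctuate. Jiao, Frostig & Ombao (2020) proposed a classifier for this situation. They scale each curve to norm one, extract a basis from the difference of the two second moment operators, and compare Hilbert–Schmidt distances to the group centroids. They argue that classification becomes nearly perfect when the discrepancy is spread over many frequencies, and that too many basis functions destroy this gain.

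Their error bound treats the population operators as known, and no lower bound accompanies it. Three questions therefore remain. How much of a discrepancy can be used when it has to be learned from $n$ curves? Is the Hilbert–Schmidt norm the right way to measure it? Would higher order moments of the new curves help?

The main contribution of this work is an answer to these questions for Gaussian curves, for an arbitrary set $\mathcal F$ of possible discrepancies. We attach to $\mathcal F$ a *learnable discrepancy* $\rho(n)$, which treats the standardized operators merely as points of a Euclidean space. Suppose that the pooled second moment is known, that the discrepancy is small in each single direction, and that the number $m$ of new curves and the logarithm of the dimension $d$ are $o(n)$. Then the best possible error is

$$\Phi\left(-\sqrt{m\rho(n)/2}\right),$$

in the precise sense of Theorem 2, and a second moment classifier attains it. Ranks, eigenvalues and commutation relations matter only through the Hilbert–Schmidt inner products they produce. Theorem 3 treats scaled functions with traceless discrepancies. Theorem 4 treats a bounded unknown pooled second moment, at the price of constant factors.

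Near perfect classification of functions was discovered by Delaigle & Hall (2012). Berrendero et al. (2018) related it to the Feldman–Hájek dichotomy, and Dai et al. (2017) studied it for groups with different eigenvalues. Wang, Shang, Cao & Liu (2021) found minimax rates for the excess risk when the groups share their eigenfunctions. In high dimension, optimality has been established for particular structures: sparse means by Ingster et al. (2009), and sparse quadratic discriminants by Cai & Zhang (2021) and Wang, Wu & Yao (2021). Gerber & Polyanskiy (2024) and Jia & Polyanskiy (2025) described the trade-off between $n$ and $m$ for several classes of densities and means. For arbitrary sets, the closest result that we know is that of Zheng & Wang (2026). It characterizes the *detection* of a Gaussian *mean* up to constants, by the energy that appears in our Theorem 4.

Our proof compares a Gaussian sample (the Wishart model) with a matrix observed in additive white noise (the Wigner model). The null versions of these models are close in total variation only when $n\gg d^3$ (Jiang & Li 2015, Bubeck et al. 2016). Bresler & Harbuzova (2025) constructed reductions for sparse rank one signals in certain regimes with $n\gg d$. Cai & Wu (2020) related the two $\chi^2$ divergences, and their resulting lower bound for sparse matrices needs $n\gtrsim d$ in part of its range.

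Compared with these works, our results have the following features.

- No sparsity, low rank, convexity or common eigenbasis is assumed.
- The comparison of the two models holds for every prior with operator norm at most $1/2$. Its additive error is negligible as soon as $n\gg\log d$, and its constants become exact as the operator norm tends to zero.
- One formula covers both errors of constant order and exponentially small errors.

The results are information-theoretic: we do not claim that the optimal classifier can be computed quickly.

Section 2 collects notation and known facts. Section 3 gives the model, the algorithm and the theorems. Section 4 contains examples and Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries

- We write $|x|$ for the Euclidean norm of a vector. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|$ are the Hilbert–Schmidt inner product and norm, and $\|A\|_{\rm op}$ is the operator norm. The standard normal distribution function is $\Phi$, relative entropy is $\mathrm{KL}$, and $\mathcal W_p$ is the Wasserstein distance. The letters $c,C$ denote positive universal constants, which may change from line to line.

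- Let $A$ be a bounded random symmetric matrix with law $\pi$. Let $V_t=tA+W_t$, where $W$ is an independent standard Brownian motion in the Euclidean space of symmetric matrices. Put
$$r_\pi(t)=E\|E[A\mid V_t]\|^2,\qquad K_\pi(t)=\mathrm{KL}(V_t\,\|\,W_t).$$
Then $r_\pi$ is continuous and nondecreasing, and (Guo et al. 2005)
$$K_\pi(t)=\frac12\int_0^t r_\pi(s)\,ds.\tag{1}$$

- Let $Z\sim\gamma=N(0,\Sigma)$ with $\Sigma\le vI$. The inequalities of Talagrand (1996) and Gross (1975) state that
$$\mathcal W_2^2(P,\gamma)\le 2v\,\mathrm{KL}(P\|\gamma)\le v^2\int\Big|\nabla\log\frac{dP}{d\gamma}\Big|^2dP.\tag{2}$$
Write $h_v(z)=\sup_x\{h(x)-|x-z|^2/(2v)\}$. The first inequality has the dual forms (Bobkov & Götze 1999)
$$\log Ee^{h(Z)}\le Eh_v(Z),\qquad Ee^{-h_v(Z)}\le e^{-Eh(Z)}.\tag{3}$$

- For the same $Z$ and symmetric $B$ with $2v\|B\|_{\rm op}<1$, diagonalization gives
$$\log E\exp\{Z^TBZ-\langle B,\Sigma\rangle\}\le\frac{v^2\|B\|^2}{1-2v\|B\|_{\rm op}}.\tag{4}$$
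If $T=\sum_i b_i(g_i^2-1)$ with independent standard normal $g_i$, the $L^1$ Berry–Esseen bound (Goldstein 2010) gives
$$\mathcal W_1\big(T,N(0,\operatorname{var}T)\big)\le C\max_i|b_i|.\tag{5}$$

- A positive density $p$ on $\mathbb R^d$ is pushed to the standard normal density $\gamma$ by the gradient of a convex function $\varphi$. The absolutely continuous part $H$ of the distributional Hessian of $\varphi$ satisfies $p=\gamma(\nabla\varphi)\det H$ almost everywhere (McCann 1997).

- If a weakly continuous curve of laws satisfies $\frac d{ds}\int f\,dP_s=\int u_s^T\nabla f\,dP_s$ for all smooth compactly supported $f$, then (Ambrosio et al. 2008, Theorem 8.3.1)
$$\mathcal W_2(P_0,P_1)\le\int_0^1\|u_s\|_{L^2(P_s)}\,ds.\tag{6}$$

## 3 Model, optimality, and algorithm

### 3.1 General setting

Each function is recorded through $d$ linear measurements, such as grid values or basis coefficients, and is standardized by a known invertible linear map. A function from group $\Pi_g$ is then a vector with law $N(0,\Sigma_g)$, where

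$$\Sigma_0=S+A,\qquad\Sigma_1=S-A.$$

We call $S$ the pooled second moment and $A$ the discrepancy. We know only that $A$ belongs to a nonempty compact set $\mathcal F$, whose elements satisfy $\|A\|_{\rm op}\le a$. Until Section 3.5 the pooled second moment is known, and we standardize so that $S=I$.

The training sample consists of $n$ pairs, each with one function from each group. The new functions $Y_1,\dots,Y_m$ all come from the same group. All functions are independent. The risk of a classifier, possibly randomized, is the average of its two misclassification probabilities, including the randomness of the training sample. Let $R$ be the minimax risk over $\mathcal F$.

A *second moment classifier* computes a matrix $\hat B$ and a number $\hat b$ from the training sample, and chooses $\Pi_0$ when $m^{-1}\sum_iY_i^T\hat BY_i>\hat b$. Let $R^{\rm sm}$ be the minimax risk among these classifiers.

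The *learnable discrepancy* is

$$\rho(t)=\inf_\pi r_\pi(t),$$

where the infimum is over all priors on $\mathcal F$.

**Remark:** The definition of $\rho$ makes no use of matrix multiplication. If a bijection between two sets preserves Hilbert–Schmidt inner products, the sets have the same $\rho$.

### 3.2 Comparison with white noise

Let $J_\pi(n)$ be the relative entropy of $n$ training pairs, with $A\sim\pi$ integrated out, with respect to $N(0,I)^{\otimes2n}$. Theorem 1 says that one training pair is worth about one unit of time in the white noise model.

**Theorem 1.** *Let $\pi$ be any prior with $\|A\|_{\rm op}\le a\le1/2$. For all $n,d\ge1$ and $\epsilon\in(0,1)$,*

$$K_\pi\Big(\frac{1-\epsilon}{1+a}\,n\Big)-\eta\ \le\ J_\pi(n)\ \le\ K_\pi\Big(\frac{1+\epsilon}{1-a}\,n\Big)+\eta,\qquad \eta=Cnd\,e^{-c\epsilon^2n}.$$

**Remark:** The proof exchanges functions for white noise one at a time, with the help of an entropy inequality for Gaussian mixtures (Lemma 1). It yields inequalities with no error term, in which the time or the sample size is random. The dimension enters only when these random quantities are replaced by fixed ones.

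### 3.3 Known pooled second moment

We state the algorithm for any set $\Theta$ of pairs $(\Sigma_0,\Sigma_1)$ with $\Sigma_g\le2I$ and $A\in\mathcal F$. In this subsection $\Theta=\{(I+A,I-A):A\in\mathcal F\}$.

Fix $\epsilon\in(0,1/8]$, and put $k=\lceil\epsilon n\rceil$ and $\lambda=\epsilon k/16$. Split the training pairs into three parts, of sizes $n-2k$, $k$ and $k$. Let $\mathbf X$ be the first part, written as one long vector, and let $G$ be an independent standard normal vector of the same length.

**Algorithm 1** Classification along a learned discrepancy

**Step 1.** Among measurable maps into the symmetric matrices of operator norm at most $a$, choose $B(\cdot)$ to maximize
$$\inf_\Theta E\{2\langle A,B\rangle-\|B\|^2\},\qquad\text{where }B=B(\mathbf X+\sqrt\epsilon\,G).$$

**Step 2.** Let $\hat A$ be half the difference of the two empirical second moments in the second part. Averaging over $G$ only, compute
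$$\hat B=\frac{E_G[\omega B]}{E_G[\omega]},\qquad\omega=\exp\big[\lambda\{2\langle\hat A,B\rangle-(1-\epsilon)\|B\|^2\}\big].$$

**Step 3.** Let $\hat S$ be the average of the two empirical second moments in the third part. Choose $\Pi_0$ if $m^{-1}\sum_iY_i^T\hat BY_i>\langle\hat B,\hat S\rangle$, and $\Pi_1$ otherwise.

Step 1 gives a direction that is good on average. Step 2 makes it good with very high probability, which is needed when the target error is exponentially small. In the next theorem $d$, $m$, $a$ and $\mathcal F$ may all vary with $n$.

**Theorem 2.** *Assume that $S=I$ is known, and that $a\to0$, $m/n\to0$ and $(\log d)/n\to0$ as $n\to\infty$. For every $\epsilon\in(0,1)$ and all large $n$,*

$$\Phi\Big(-\sqrt{\tfrac m2\,\rho\big((1+\epsilon)n\big)}\Big)^{1+\epsilon}\le R\le R^{\rm sm}\le\Phi\Big(-\sqrt{\tfrac m2\,\rho\big((1-\epsilon)n\big)}\Big)^{1-\epsilon}.$$

Under these assumptions, asymptotically perfect classification is possible if $m\rho((1-\epsilon)n)\to\infty$ for some $\epsilon>0$. It is possible only if $m\rho((1+\epsilon)n)\to\infty$ for every $\epsilon>0$.

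**Remark:** The condition $a\to0$ allows $\|A\|\to\infty$, so that a single new curve can be classified almost perfectly. Given the training sample, the new curves follow a Gaussian mixture under any prior, and the Bayes rule is in general not quadratic. Theorem 2 shows that its higher order terms bring no first order gain in the minimax error.

### 3.4 Scaled functions

Suppose that every function, old or new, is observed only after scaling to norm one. The data are then unchanged by arbitrary positive amplitudes, so elliptical curves are covered as well. We assume that $\operatorname{tr}A=0$, which means that the groups differ in shape and not in standardized total power.

**Theorem 3.** *In addition to the assumptions of Theorem 2, assume that $\operatorname{tr}A=0$ for all $A\in\mathcal F$ and that $ma^2\to0$. Then the minimax risk based on the scaled functions lies between the two bounds of Theorem 2.*

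The condition $ma^2\to0$ is automatic for bounded $m$.

### 3.5 Unknown pooled second moment

Now let $\Theta$ consist of all pairs with $0\le\Sigma_g\le2I$ and $(\Sigma_0-\Sigma_1)/2\in\mathcal F$. Only an upper bound for the second moments is known. Let $\bar R$ and $\bar R^{\rm sm}$ be the corresponding minimax risks. Define the energy

$$\mathcal E(t)=\inf_\pi\log\iint e^{t\langle A,A'\rangle}\,d\pi(A)\,d\pi(A').$$

**Theorem 4.** *Assume that $a\le1/4$, $m\le n$ and $n\ge C\log(2d)$. Then*

$$c\exp\{-Cm\rho(Cn)\}\le R\le\bar R\le\bar R^{\rm sm}\le C\exp\{-cm\rho(cn)\}.$$

*The same inequalities hold with $\mathcal E(t)/t$ in place of $\rho(t)$.*

Thus ignorance of the structure shared by the groups costs only constant factors. This holds even when $d$ is exponentially large in $n$ and the shared structure cannot be estimated.

## 4 Examples

### 4.1 Known discrepancy and unknown eigenfunctions

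If $\mathcal F=\{A\}$, then $\rho(t)=\|A\|^2$, and we recover the Hilbert–Schmidt criterion of the Feldman–Hájek theorem.

Suppose instead that the eigenvalues of $A$ are given and its eigenfunctions are unknown. We have

$$r_\pi(t)=\sup_{B(\cdot)}E\{2\langle A,B(V_t)\rangle-\|B(V_t)\|^2\},\tag{7}$$

so $r_\pi$ is convex in $\pi$. By symmetry, the rotation invariant prior attains $\rho$. Its posterior mean is equivariant, and is therefore diagonal in the eigenbasis of $V_t$. In the white noise problem, the basis chosen by Jiao et al. (2020) is thus optimal, once its elements are suitably weighted.

### 4.2 Multivariate and correlated functions

Concatenate several channels, or several consecutive epochs, into one observation, and assume that different observations are independent. The statement that only certain channel pairs or certain lags differ confines $A$ to a linear space.

**Corollary 1.** *Let $\mathcal V$ be any linear space of symmetric matrices, of dimension $D\to\infty$, and let $\mathcal F=\{A\in\mathcal V:\|A\|\ge b,\ \|A\|_{\rm op}\le a\}$ with $b>0$. Assume that $bD^{-1/2}E\|G\|_{\rm op}=o(a)$ for a standard normal element $G$ of $\mathcal V$. Under the assumptions of Theorem 2,*

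$$\log R=(1+o(1))\log\Phi\Big(-\sqrt{\frac m2\cdot\frac{b^4}{b^2+D/n}}\Big).$$

The assumption on $G$ ensures that a typical element of norm about $b$ satisfies the operator norm constraint. The formula has the form of the classical Deev–Raudys expressions for mean differences (Raudys & Young 2004). Enlarging $\mathcal V$ helps exactly when it increases $b^4/(b^2+D/n)$.

## 5 Conclusion

For Gaussian curves, under the conditions of Theorems 2–4, the difficulty of learning a second moment classifier is governed by the Hilbert–Schmidt geometry of the standardized discrepancies. One learned quadratic form suffices to attain the optimum.

Three questions remain open. We do not know the exact constant when the pooled second moment is unknown. We do not know whether the restriction on $\log d$ can be removed. Finally, Step 1 of Algorithm 1 is an existence statement, and its computational cost has to be studied for each $\mathcal F$ separately.

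## A Technical proofs

### A.1 Proof of Theorem 1

The matrix $\tau$ below is a Stein kernel of $X$. The entropy bound of Ledoux et al. (2015) in terms of a Stein kernel also involves the Fisher information, which we need to avoid. We use instead the transport argument of Cordero-Erausquin (2002), in the way that Serre (2018) applies such arguments to positive tensors.

**Lemma 1.** *Let $\Sigma$ be a random positive definite matrix with eigenvalues in a fixed compact subset of $(0,\infty)$. Let $X\mid\Sigma\sim N(0,\Sigma)$, $\bar\Sigma=E\Sigma$ and $\tau=E[\Sigma\mid X]$. Then*

$$\mathrm{KL}\big(X\,\|\,N(0,\bar\Sigma)\big)\le\log\det\bar\Sigma-E\log\det\tau.$$

*Proof.* Both sides are invariant under linear changes of variables, so assume that $\bar\Sigma=I$. Take $\varphi$ and $H$ for the density of $X$ as in Section 2. Since $E|X|^2=E|\nabla\varphi(X)|^2=d$, the equation $p=\gamma(\nabla\varphi)\det H$ shows that the left side equals $E\log\det H(X)$.

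Integrate by parts under $N(0,\Sigma)$, conditionally on $\Sigma$. A smooth cutoff justifies this, because $\nabla\varphi(X)$ is square integrable. The singular part of the Hessian of $\varphi$ is nonnegative, so

$$E\langle\tau,H(X)\rangle=E\langle\Sigma,H(X)\rangle\le E\,X^T\nabla\varphi(X)\le d.$$

Now take expectations in $\log\det H+\log\det\tau\le\langle\tau,H\rangle-d$. $\square$

*Proof of Theorem 1.* List the training functions as $X_1,X_2,\dots$, alternating between the groups, and let $W$ be independent of them. Let $F_j(t)$ be the relative entropy of $(X_1,\dots,X_j,V_t)$ with respect to its law when $A=0$, and put

$$q_j(t)=E\|E[A\mid X_1,\dots,X_j,V_t]\|^2\le d.$$

Then $F_0=K_\pi$ and $F_{2n}(0)=J_\pi(n)$. Applying (1) to the posterior given $X_1,\dots,X_j$ gives $F_j'=q_j/2$.

Given $(X_1,\dots,X_{j-1},V_t)$, the law $P$ of $X_j$ is a Gaussian mixture with covariance $I+\bar A$, where $\bar A$ is the posterior mean of $\pm A$. By the chain rule, $F_j-F_{j-1}$ is the expectation of

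$$\mathrm{KL}(P\|N(0,I))=\tfrac12\{\operatorname{tr}\bar A-\log\det(I+\bar A)\}+\mathrm{KL}(P\|N(0,I+\bar A)).$$

The first term lies between $\|\bar A\|^2/\{4(1+a)\}$ and $\|\bar A\|^2/\{4(1-a)\}$. The Hessian of $-\log\det$ is at most $(1-a)^{-2}$ on matrices that dominate $(1-a)I$. By Lemma 1 and Taylor's formula, the second term therefore has expectation at most $(q_j-q_{j-1})/\{2(1-a)^2\}$. With $\alpha=1/\{2(1-a)\}$ and $\beta=(1-a)^{-2}$, we obtain

$$\frac{F_{j-1}'}{2(1+a)}\le F_j-F_{j-1}\le\alpha F'_{j-1}+\beta(F_j'-F_{j-1}').\tag{A1}$$

*Upper bound.* Put $p=\alpha/\beta\in(0,1)$. The right inequality in (A1) reads

$$F_j-\beta F_j'\le(1-p)(F_{j-1}-\beta F_{j-1}')+pF_{j-1}.$$

For a Lipschitz function $f$ and a standard exponential variable $\xi$, integration by parts gives $E(f-\beta f')(t+\beta\xi)=f(t)$. Hence

$$F_j(t)\le(1-p)F_{j-1}(t)+p\,EF_{j-1}(t+\beta\xi).$$

Iteration gives $J_\pi(n)\le EK_\pi(T)$, where $T=\beta\sum_{i\le2n}b_i\xi_i$, the $b_i$ are Bernoulli$(p)$, and all variables are independent. We have $ET=n/(1-a)$. By Bernstein's inequality, $T>(1+\epsilon)ET$ has probability at most $e^{-c\epsilon^2n}$. Since $0\le K_\pi'\le d$ and $ET^2\le Cn^2$, the Cauchy–Schwarz inequality gives the upper bound.

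*Lower bound.* Let $M_u$ be a Poisson process of rate $2(1+a)$. By the left inequality in (A1), for $0\le u\le t$,

$$\frac d{du}EF_{M_u}(t-u)=E\big[2(1+a)(F_{M_u+1}-F_{M_u})-F'_{M_u}\big](t-u)\ge0.$$

Thus $K_\pi(t)\le EF_{M_t}(0)$. For $t=(1-\epsilon)n/(1+a)$ we have $EM_t=2(1-\epsilon)n$ and $P(M_t>2n)\le e^{-c\epsilon^2n}$. Since $0\le F_j-F_{j-1}\le Cd$, the lower bound follows in the same way. $\square$

For $v>a$, let $q_\pi(k;v)$ be the expected squared norm of the posterior mean of $A$, given $k$ pairs with second moments $vI\pm A$. It is nondecreasing in $k$. Summing (A1) at $t=0$ gives, for $k<l$ and $a\le1/2$,

$$\frac{(l-k)\,q_\pi(k;1)}{2(1+a)}\le J_\pi(l)-J_\pi(k)\le\frac{(l-k+2)\,q_\pi(l;1)}{2(1-a)}.\tag{A2}$$

If $\pi'$ is the law of $A/v$, rescaling gives

$$q_\pi(k;v)=v^2q_{\pi'}(k;1),\qquad r_\pi(t/v^2)=v^2r_{\pi'}(t).\tag{A3}$$

**Lemma 2.** *Assume that $a\to0$ and $(\log d)/n\to0$, and fix $v>0$ and $\epsilon\in(0,1)$. For large $n$, all priors $\pi$ on $\mathcal F$ and all $k\in[n/2,2n]$,*

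$$(1-\epsilon)\,r_\pi\big((1-\epsilon)k/v^2\big)-n^{-2}\le q_\pi(k;v)\le(1+\epsilon)\,r_\pi\big((1+\epsilon)k/v^2\big)+n^{-2}.$$

*Proof.* By (A3), it suffices to treat $v=1$ with an exponentially small additive error. Fix a small $\delta$, put $h=\lceil\delta k\rceil$, and apply Theorem 1 with $\delta^2$ in place of $\epsilon$. By (1), for large $n$,

$$\begin{aligned}J_\pi(k+h)-J_\pi(k)&\le K_\pi\big((1+2\delta^2)(k+h)\big)-K_\pi\big((1-2\delta^2)k\big)+\eta'\\&\le\tfrac12(1+C\delta)\,h\,r_\pi\big((1+C\delta)k\big)+\eta',\end{aligned}$$

where $\eta'$ is exponentially small in $n$. In the same way,

$$J_\pi(k)-J_\pi(k-h)\ge\tfrac12(1-C\delta)\,h\,r_\pi\big((1-C\delta)k\big)-\eta'.$$

Combine these with (A2) and take $\delta$ small. $\square$

### A.2 A lower bound for all classifiers

**Lemma 3.** *Let $a\le1/4$, $\epsilon\in(0,1/2]$ and $k\ge n$. For a prior $\pi$ on $\mathcal F$, write $q(j)=q_\pi(j;1-\epsilon)$ and*

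$$z^2=\tfrac m2\,q(k+m),\qquad w^2=\tfrac m\epsilon\{q(k+m)-q(k)\},\qquad\zeta=C\{w(1+w+z)+a(1+z^2)\}.$$

*Then $R\ge\frac12\exp(-z-z^2/2-\zeta)$ and $R\ge\Phi(-z)-\zeta$.*

*Proof.* Give the classifier a sample $\mathcal D$ of $k$ pairs with second moments $(1-\epsilon)I\pm A$. It can simulate the actual training sample by adding noise. Let $p_\pm$ be the conditional densities of $Y=(Y_1,\dots,Y_m)$ given $\mathcal D$ under the two groups. Then

$$R\ge\tfrac12E\int\min(p_+,p_-).$$

Put $\bar A=E[A\mid\mathcal D]$ and $\sigma^2=m\|\bar A\|^2/2$, so that $E\sigma^2\le z^2$. Let $\gamma_\pm$ and $\gamma$ be the densities of $N(0,I\pm\bar A)^{\otimes m}$ and $N(0,I)^{\otimes m}$, and let $\ell_\pm=\log(p_\pm/\gamma_\pm)$. We first bound the negative part of $\ell_\pm$ under $\gamma$. By symmetry, we treat only $\ell=\ell_+$.

We use the representation of the score of a smoothed vector from Nourdin et al. (2014). Write $Y_i=Y_i'+\sqrt\epsilon Z_i$, where $Y_i'$ has second moment $(1-\epsilon)I+A$ and $Z_i$ is independent standard normal. Let $A'=E[A\mid\mathcal D,Y']$. Since $E[Z_i\mid Y,A,\mathcal D]=\sqrt\epsilon(I+A)^{-1}Y_i$,

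$$\begin{aligned}\nabla_i\ell(Y)&=(I+\bar A)^{-1}E[(A-\bar A)(I+A)^{-1}Y_i\mid Y,\mathcal D]\\&=\epsilon^{-1/2}(I+\bar A)^{-1}E[(A'-\bar A)Z_i\mid Y,\mathcal D].\end{aligned}$$

In the last step $A$ was replaced by $A'$ by conditioning on $(\mathcal D,Y',Z)$. The vector $Z_i$ is independent of $A'-\bar A$, and $E\|A'-\bar A\|^2\le q(k+m)-q(k)$. Therefore $E|\nabla\ell(Y)|^2\le Cw^2$.

By (2), both $E\,\mathrm{KL}(p_+\|\gamma_+)$ and $E\mathcal W_2^2(p_+,\gamma_+)$ are at most $Cw^2$. Also $\mathcal W_2^2(\gamma_+,\gamma)\le2\sigma^2$. Given $\mathcal D$, we can thus couple $Y\sim p_+$ with $U\sim\gamma$ so that $E|U-Y|^2\le C(w^2+z^2)$.

Mixtures of log-convex functions are log-convex, so $\log p_+(y)+|y|^2/\{2(1-a)\}$ is convex. It follows that $\nabla^2\ell\ge-4aI$, and

$$\ell(U)\ge\ell(Y)-|\nabla\ell(Y)|\,|U-Y|-2a|U-Y|^2.$$

Write $x^-=\max(-x,0)$. By Pinsker's inequality, $E\,\ell(Y)^-\le E\int(p_+-\gamma_+)^-\le Cw$. Hence $E\,\ell_\pm(U)^-\le C\{w(1+w+z)+az^2\}$.

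Next, each eigenvalue $x$ of $\pm\bar A$ contributes to $\log(\gamma_\pm/\gamma)$ terms of the form

$$\tfrac12\Big\{\frac{xu^2}{1+x}-\log(1+x)\Big\}=\frac x2(u^2-1)-\frac{x^2}4+O(x^2)(u^2-1)+O(|x|^3),$$

where the $O(\cdot)$ terms do not depend on $u$. Put $L=\frac12\sum_i(U_i^T\bar AU_i-\operatorname{tr}\bar A)$, which has conditional variance $\sigma^2$. Then $\log(\gamma_\pm/\gamma)(U)=\pm L-\sigma^2/2$, up to a remainder of conditional $L^1$ norm at most $Ca(\sigma+\sigma^2)$. Altogether,

$$R\ge\tfrac12E\exp(-|L|-\sigma^2/2-\Delta),\qquad\Delta\ge0,\quad E\Delta\le\zeta.$$

Jensen's inequality gives the first claim. For the second, a standard normal $g$ satisfies $\frac12E\exp(-\sigma|g|-\sigma^2/2)=\Phi(-\sigma)$ for fixed $\sigma$. By (5), $R\ge E\Phi(-\sigma)-Ca-E\Delta$. Finally $E\Phi(-\sigma)\ge\Phi(-z)$, because $\Phi(-\cdot)$ is convex and decreasing on $[0,\infty)$. $\square$

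### A.3 Analysis of Algorithm 1

For a finitely supported prior $\Lambda$ on $\Theta$, put $q(\Lambda)=E\|E[A\mid\mathbf X+\sqrt\epsilon G]\|^2$, and let $q_*=\inf_\Lambda q(\Lambda)$. Define the margin

$$\mu=\langle A,\hat B\rangle-|\langle\hat S-S,\hat B\rangle|.$$

The next proof combines exponential weights (Catoni 2007) with Gaussian smoothing in the spirit of Borell (1982).

**Lemma 4.** *For every pair in $\Theta$, with probability at least $1-5\exp(-\epsilon^4nq_*/32)$,*

$$2\mu\ge(1-4\epsilon)(\|\hat B\|^2+q_*).\tag{A4}$$

*Proof.* Write

$$\phi_j(B)=2\langle A,B\rangle-(1-j\epsilon)\|B\|^2,\qquad\hat\phi(B)=2\langle\hat A,B\rangle-(1-\epsilon)\|B\|^2.$$

The laws of $\mathbf X+\sqrt\epsilon G$ have bounded densities with respect to $N(0,3I)$. The maps in Step 1 form a convex, weakly compact subset of the corresponding $L^2$ space. The payoff $E_\Lambda\phi_0(B)$ is concave and weakly upper semicontinuous in $B$, and affine in $\Lambda$. Its maximum over $B$ is $q(\Lambda)$. By the minimax theorem (Fan 1953), the maximum in Step 1 is attained, and $E\phi_0(B)\ge q_*$ throughout $\Theta$.

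For fixed $B$ with $\|B\|_{\rm op}\le1$, (4) gives

$$Ee^{\pm2\lambda\langle\hat A-A,B\rangle}\le e^{16\lambda^2\|B\|^2/k}=e^{\lambda\epsilon\|B\|^2},\tag{A5}$$

and the same holds for $\hat S-S$. Consequently,

$$Ee^{\lambda(\phi_0-\hat\phi)(B)}\le1,\qquad Ee^{\lambda(\hat\phi-\phi_2)(B)}\le1.\tag{A6}$$

Let $u=\epsilon\lambda q_*$, $\nu_x=N(x,\epsilon I)$ and $h(x)=\int\phi_0(B(y))\,d\nu_x(y)$. Put

$$H=\max_x\{\lambda h(x)-|x-\mathbf X|^2/(2\epsilon)\},\qquad Z=\int e^{\lambda\hat\phi(B)}d\nu_{\mathbf X}.$$

We use Markov's inequality four times.

(i) Apply the second part of (3), with $v=2$, to $\epsilon\lambda h/2$. Since $Eh(\mathbf X)\ge q_*$, it gives $Ee^{-\epsilon H/2}\le e^{-\epsilon\lambda q_*/2}$. So $H\ge\lambda q_*-u$, except with probability $e^{-\epsilon u/2}$.

(ii) Fix $\mathbf X$ and a point $x$ that attains $H$. We have $\mathrm{KL}(\nu_x\|\nu_{\mathbf X})=|x-\mathbf X|^2/(2\epsilon)$, so the Gibbs variational inequality gives

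$$\log Z\ge H-\lambda\int(\phi_0-\hat\phi)(B)\,d\nu_x.$$

By Jensen's inequality and (A6), the exponential of the subtracted term has mean at most one. So $\log Z\ge H-u$, except with probability $e^{-u}$.

(iii) The function $\phi_2$ is concave, so Jensen's inequality gives

$$e^{-\lambda\phi_2(\hat B)}\le Z^{-1}\int e^{\lambda(\hat\phi-\phi_2)(B)}d\nu_{\mathbf X}.$$

By (A6), $\lambda\phi_2(\hat B)\ge\log Z-u$, except with probability $e^{-u}$.

(iv) By (A5) for $\hat S$, we have $2|\langle\hat S-S,\hat B\rangle|\le\epsilon\|\hat B\|^2+\epsilon q_*$, except with probability $2e^{-u}$.

Steps (i)–(iii) give $\phi_2(\hat B)\ge(1-3\epsilon)q_*$, and (iv) then gives (A4). The failure probability is as stated, because $\epsilon u/2\ge\epsilon^4nq_*/32$. $\square$

Given the training sample, misclassifying functions from $\Pi_g$ requires

$$T\ge m\mu,\qquad T=(-1)^{g+1}\sum_{i\le m}\big(Y_i^T\hat BY_i-\langle\hat B,\Sigma_g\rangle\big).\tag{A7}$$

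### A.4 Proofs of Theorems 2 and 3

Let $\Psi(z)=-\log\Phi(-z)$. For $z\ge0$ we have $\Psi(z)\ge c(1+z^2)$ and $\Psi'(z)\le C(1+z)$, and $\Psi(z)\sim z^2/2$ at infinity. Replacing $z$ by $(1+O(\epsilon))z+o(1)$ therefore changes $\Psi(z)$ by a factor $1+O(\epsilon)+o(1)$.

Since $\rho$ is nondecreasing, it suffices to prove the bounds with $C\epsilon$ in place of $\epsilon$, for small fixed $\epsilon$. We may pass to subsequences throughout.

*Proof of Theorem 2, lower bound.* Let $n'=\lfloor(1+\epsilon)n\rfloor$. By Lemma 2, we can choose $\pi$ so that

$$z_*^2:=\tfrac m2\,q_\pi(n';1-\epsilon)\le(1+\epsilon)\tfrac m2\,\rho\big((1+C\epsilon)n\big)+o(1).$$

The number of consecutive intervals of length $m$ in $[n,n']$ tends to infinity. On one of them, the increment of $q_\pi(\cdot\,;1-\epsilon)$ is a vanishing fraction of its value at $n'$. For this interval, Lemma 3 has $z\le z_*$ and $w=o(z_*)$, so $\zeta=o(1+z_*^2)$. Use its first bound if $z_*\to\infty$, and its second if $z_*$ is bounded. In both cases $-\log R\le(1+o(1))\Psi(z_*)$.

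*Upper bound.* The noisy first part of the sample has second moments $(1+\epsilon)I\pm A$. By Lemma 2,

$$z^2:=\tfrac m2\,q_*\ge(1-\epsilon)\tfrac m2\,\rho\big((1-C\epsilon)n\big)-o(1).$$

It suffices to show that $R^{\rm sm}\le\Phi(-z)^{1-C\epsilon}$. If $z\to0$, a constant classifier achieves this. Otherwise assume that $z$ is bounded away from zero, and use Algorithm 1. The failure probability in Lemma 4 is at most $5\exp\{-\epsilon^4(n/m)z^2/16\}$, which is $o(\Phi(-z))$. We therefore condition on (A4).

If $z\to\infty$, apply (4) to (A7) with $\theta=(1-5\epsilon)/2$. For large $n$,

$$P(T\ge m\mu)\le\exp\{-\theta m\mu+(1+Ca)\theta^2m\|\hat B\|^2\}\le\exp\{-(1-5\epsilon)^2z^2/2\}.$$

If $z$ is bounded, note that (A4) gives $\mu\ge(1-4\epsilon)\|\hat B\|\sqrt{q_*}$ and $m\mu\ge z^2/2$. Also $\operatorname{var}T\le2m(1+a)^2\|\hat B\|^2$. By (5) and Markov's inequality,

$$P(T\ge m\mu)\le\Phi\Big(-\frac{(1-\epsilon)m\mu}{\sqrt{\operatorname{var}T}}\Big)+\frac{Ca}{\epsilon m\mu}\le\Phi\big(-(1-6\epsilon)z\big)+o(1).$$

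Both bounds are at most $\Phi(-z)^{1-C\epsilon}$ for large $n$, uniformly over $\mathcal F$. $\square$

*Proof of Theorem 3.* The scaled data are functions of the original data, so the lower bound persists.

For the upper bound, each scaled function determines $X/|X|$. Multiply this vector by an independent $\chi_d$ variable, and apply Algorithm 1 to the results. Let $\tilde P$ be the law of one such vector, and let $P=N(0,I\pm A)$.

Write $X=\chi_d(I\pm A)^{1/2}\vartheta$, with $\vartheta$ uniform on the sphere, and put $x=\pm\vartheta^TA\vartheta$. The direction of $X$ determines $\vartheta$ and has the same law under $P$ and $\tilde P$. Given the direction, the squared radius is $(1+x)\chi_d^2$ under $P$ and $\chi_d^2$ under $\tilde P$. For $p>1$ with $pa\le c$, it follows that

$$E_P\Big(\frac{d\tilde P}{dP}\Big)^p=E\Big\{\frac{(1+x)^p}{1+px}\Big\}^{d/2}\le Ee^{dp^2x^2/2}\le e^{Cp^2a^2}.$$

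The last step is concentration on the sphere. Indeed, $x$ has mean zero because $\operatorname{tr}A=0$, and it is $2a$-Lipschitz, so it is sub-Gaussian with variance proxy $Ca^2/d$.

By Hölder's inequality, an event $\Omega$ that involves $N$ functions satisfies

$$\tilde P(\Omega)\le P(\Omega)^{1-1/p}e^{CpNa^2}.$$

As before, assume that $z$ is bounded away from zero, so that $a^2=o(1/m)=o(q_*)$. With $p=2$ and $N=2n$, the failure of (A4) still has probability $o(\Phi(-z))$. With $p=1/\epsilon$ and $N=m$, the conditional error on (A4) is still at most $\Phi(-z)^{1-C\epsilon}$, because $ma^2\to0$. $\square$

### A.5 Proof of Theorem 4

The likelihood ratio of $V_t$ has second moment $\iint e^{t\langle A,A'\rangle}d\pi\,d\pi$, and $K_\pi(t)$ is at most its logarithm. By (1),

$$\rho(t)\le2\mathcal E(2t)/t.$$

It therefore suffices to prove the lower bound for $\rho$ and the upper bound for $\mathcal E$.

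*Lower bound.* Lemma 3, with $\epsilon=1/2$ and $k=n$, gives $R\ge c\exp\{-Cm\,q_\pi(2n;1/2)\}$. Apply (A2) and Theorem 1 to the law of $2A$, and then use (1) and (A3). This gives

$$q_\pi(2n;1/2)\le Cr_\pi(Cn)+Cde^{-cn}.$$

Our assumptions ensure that $mde^{-cn}\le C$. Now take the infimum over $\pi$.

*Upper bound.* Use Algorithm 1 with $\epsilon=1/8$. On (A4), applying (4) to $T/32$ bounds the conditional error by $\exp(-mq_*/128)$. By Lemma 4, $\bar R^{\rm sm}\le6\exp(-cmq_*)$.

Let $N$ be the largest even integer with $2N\le n-2k$, so that $cn\le N\le n$. The function $\mathcal E$ is nondecreasing, because all moments of $\langle A,A'\rangle$ under $\pi\otimes\pi$ are nonnegative. It remains to show that, for every $\Lambda$,

$$q(\Lambda)\ge8\,\mathcal E(N/256)/N.\tag{A8}$$

**Step 1: a transport bound.** Let $s\in[0,1]$. Combining the members of a noisy pair with weights $\sqrt{(1\pm s)/2}$ turns $2N$ noisy pairs into $N$ independent pairs with second moments $S+\epsilon I\pm sA$. Call this vector $U^s$. Let $G'$ be an independent standard normal vector, and let $P_s$ be the law of $Z^s=U^s+G'$ under $\Lambda$.

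Let $\tilde A$ be block diagonal, with $2N$ blocks $\pm A$. Differentiating the covariance and integrating by parts in $G'$ gives

$$\frac d{ds}Ef(Z^s)=\tfrac12E\langle\tilde A,\nabla^2f(Z^s)\rangle=\tfrac12E\big[(E[\tilde A\mid U^s]\,G')^T\nabla f(Z^s)\big].$$

Moreover $E|E[\tilde A\mid U^s]\,G'|^2\le2Nq(\Lambda)$. Conditioning on $Z^s$ and using (6), we obtain

$$\mathcal W_2^2(P_0,P_1)\le Nq(\Lambda)/2.\tag{A9}$$

**Step 2: a statistic whose mean does not involve $S$.** Regard the two members of the $j$th pair of $Z^s$ as the real and imaginary parts of $Z_j\in\mathbb C^d$. Given $(S,A)$, we have $EZ_jZ_j^T=2sA$, and the real covariance of $Z^s$ is at most $4I$. At $s=0$, the vector $Z_j$ is circular, with $EZ_jZ_j^*\le8I$.

Let $\kappa(A,A')=\det(I-AA'/64)^{-N/2}$. Let $\pi^*$ minimize $\iint\kappa\,d\pi\,d\pi$ over priors on $\mathcal F$, and call the minimum $M$. Perturbing $\pi^*$ towards a point mass shows that $\int\kappa(A,A')\,d\pi^*(A')\ge M$ for every $A\in\mathcal F$. Define the entire function

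$$g(z)=\int\exp\Big(\frac1{256}\sum_{j\le N}z_j^TA'z_j\Big)\,d\pi^*(A').$$

Since $|g(z)|\le e^{|z|^2/1024}$, all the integrals below converge. We use the Gaussian formula $E\exp(\frac12\xi^TQ\xi)=\det(I-Q\,E\xi\xi^T)^{-1/2}$ for a centred complex Gaussian vector $\xi$. With $\xi=Z_j$, it gives

$$E[g(Z^1)\mid S,A]=\int\kappa(A,A')\,d\pi^*(A')\ge M.$$

With $\xi=(Z_j,\bar Z_j)$, it gives $E|g(Z)|^2=M$ when $Z$ is circular with $EZZ^*=16I$. Adding independent circular Gaussian noise preserves the conditional mean of $g$, and so increases $E|g|^2$. Hence $E|g(Z)|^2\le M$ for every circular Gaussian $Z$ with $EZZ^*\le16I$.

Let $h=\log|g|$, and let $W$ be independent and circular with $EWW^*=8I$. Apply the Cauchy–Schwarz inequality to the reproducing formula $g(z+y)=E[g(z+W)\exp(y^T\bar W/8)]$. This gives $2h_8(z)\le\log E|g(z+W)|^2$. By Jensen's inequality,

$$Eh_8(Z^0)\le\tfrac12\log M.$$

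On the other hand, the first part of (3), applied given $(S,A)$, yields $Eh_4(Z^1)\ge\log M$. The definition of $h_v$ gives $h_4(z)\le h_8(z')+|z-z'|^2/8$. Using an optimal coupling of $P_0$ and $P_1$ and (A9), we conclude that

$$\log M\le\tfrac14\mathcal W_2^2(P_0,P_1)\le Nq(\Lambda)/8.\tag{A10}$$

**Step 3: from the determinant to the inner product.** Put $Q=AA'/64$ and $\nu=N/4$. The power series of $\log\det$ gives the following identity, as in the proof of the Borel–Carathéodory inequality:

$$\nu\operatorname{tr}Q=\int_0^{2\pi}\log|\det(I-e^{i\theta}Q)|^{-2\nu}\ \frac{1+\cos\theta}{2\pi}\,d\theta.\tag{A11}$$

For a standard circular Gaussian vector $\xi$,

$$\det(I-uQ)^{-1/2}=\sum_{j\ge0}\frac{u^j}{(16^jj!)^2}\,E\big[(\xi^TA\xi)^j\,\overline{(\xi^TA'\xi)^j}\big].$$

Each coefficient is a real positive semidefinite kernel in $(A,A')$. Products of such kernels are positive semidefinite, and $2\nu$ is an integer. Thus $\det(I-uQ)^{-\nu}=\sum_ju^j\kappa_j(A,A')$, with $\iint\kappa_j\kappa_l\,d\pi^*d\pi^*\ge0$ for all $j,l$. For every $\theta$, it follows that

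$$\iint|\det(I-e^{i\theta}Q)|^{-2\nu}d\pi^*d\pi^*=\sum_{j,l}e^{i(j-l)\theta}\iint\kappa_j\kappa_l\,d\pi^*d\pi^*\le M.$$

The weight in (A11) is a probability density. Jensen's inequality therefore gives $\iint e^{\nu\operatorname{tr}Q}d\pi^*d\pi^*\le M$, so $\mathcal E(N/256)\le\log M$. Together with (A10), this proves (A8). $\square$

### A.6 Proof of Corollary 1

Put $\rho_0(t)=b^4/(b^2+D/t)$. In (7), take $B$ to be the projection of $V_t/t$ on $\mathcal V$, multiplied by $\alpha=b^2/(b^2+D/t)$. For every $A\in\mathcal F$ the payoff is $(2\alpha-\alpha^2)\|A\|^2-\alpha^2D/t\ge\rho_0(t)$. Hence $\rho\ge\rho_0$.

Conversely, let $A=\{(1+\epsilon)b^2/D\}^{1/2}G$. The event $\Omega=\{A\in\mathcal F\}$ has probability tending to one. For this Gaussian prior, $E\|E[A\mid V_t]\|^2\le(1+\epsilon)^2\rho_0(t)$, and the posterior covariance is at most $t^{-1}$ times the identity. By the Cauchy–Schwarz inequality,

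$$\|E[A\mid V_t,\Omega]-E[A\mid V_t]\|^2\le\{tP(\Omega\mid V_t)\}^{-1}.$$

The right side has conditional mean at most $\{tP(\Omega)\}^{-1}$ given $\Omega$. Using the prior conditioned on $\Omega$, we obtain

$$\sqrt{\rho(t)}\le P(\Omega)^{-1/2}\big\{(1+\epsilon)\sqrt{\rho_0(t)}+t^{-1/2}\big\}.$$

Finally, $m/n\to0$ and $\rho_0((1\pm\epsilon)n)=(1+O(\epsilon))\rho_0(n)$. The claim follows from Theorem 2 and the properties of $\Psi$, on letting $\epsilon\to0$. $\square$
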